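\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\C}{\mathcal C}
\newcommand{\w}{\mathcal W}
\newcommand{\ww}{\mathbf w}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The typical weighted game and its neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polytopes of the weighted $n$-player games tile the space of quotas and weights. We determine how these polytopes are distributed. Using Xie's recent asymptotic formula for the number of threshold functions, we couple a uniformly random weighted game with an explicit Gaussian choice of weights and quota so that, with probability tending to one, the entire polytope of the game lies exponentially close to the Gaussian point. We deduce limit laws for weights, quota, rank and Banzhaf power. We also answer a question of Mason and Parsley by showing that $(16\sqrt2+o(1))\,2^{n^2}n^{-5/2}(n!)^{-2}$ linear games cover or are covered by a weighted game. Finally, and independently of Xie's formula, we prove that the weightedness of any linear game can be decided in polynomial time from its shift-minimal winning coalitions.
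\end{abstract}

\maketitle

\section{Introduction}

In a \emph{weighted game}, each of $n$ players holds a weight, and a coalition wins when its total weight reaches a quota. A parliament whose parties vote as blocs is a familiar instance. Different weights may produce the same winning coalitions, so there are only finitely many games on $n$ players. Our aim is to describe what almost all of them look like, and how they sit among the games that are not weighted.

We work in the framework of Mason and Parsley~\cite{MP}. They represent a weighted game $v$ by the polytope $P_v$ of all its realizations. These polytopes tile a configuration region $\C_n$, and their adjacencies are recorded by the poset $\w_n$ of weighted games, which lies inside the poset $J_n$ of linear games. Mason and Parsley use this picture to test the weightedness of a linear game that covers or is covered by a weighted one. They then ask how many such games there are, and whether their test can be implemented efficiently~\cite[Section 4.4]{MP}. The first question requires knowing where in $\C_n$ most of the polytopes lie.

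Much is known about the \emph{number} of polytopes, through work on threshold functions. Zuev~\cite{Zuev} found the logarithm of the number of these functions asymptotically, and Kahn, Koml\'os and Szemer\'edi~\cite{KKS} sharpened his estimate. A recent preprint of Xie~\cite{Xie} establishes an asymptotic formula (see also the earlier announcement by Irmatov~\cite{Irm}). Anthony~\cite{Ant} showed that the associated chambers have between $n+1$ and $2n$ facets on average. Studies of voting power in random games, on the other hand, usually begin by postulating a distribution for the weights, often the uniform distribution on a simplex~\cite{CCM,JT}.

Our first main result, Theorem~\ref{thm:main}, identifies the distribution that arises when every \emph{game} is equally likely. Take independent standard Gaussians $g_0,\dots,g_n$. Use $|g_1|,\dots,|g_n|$ as weights, and let the quota exceed half the total weight by $g_0/2$. We prove that this point can be coupled with a uniformly random $v\in\w_n$ so that, with probability tending to one, \emph{every realization of $v$ is exponentially close to it} after normalization. It follows that the ranks in $\w_n$ are asymptotically normal, and that in almost every weighted game the Banzhaf power of every player is asymptotic to that player's weight (Corollary~\ref{cor:laws}).

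The main step, Theorem~\ref{thm:normal}, concerns the unit normal to a hyperplane spanned by random sign vectors. Nguyen and Vu~\cite{NV} proved that small sets of its coordinates are asymptotically Gaussian. We show that, with probability tending to one, the whole vector is exponentially close to a uniformly distributed point of the sphere. The proof bounds a Kac--Rice density by Urysohn's inequality, which turns out to lose only a factor $1+o(1)$.

Exponential precision lets us see the smallest gaps between weights, and these gaps govern the covering relations in $J_n$. In Theorem~\ref{thm:count} we show that a weighted game has on average $(4\sqrt2+o(1))2^nn^{-5/2}$ shift-minimal winning coalitions. We then answer the first question of Mason and Parsley with an asymptotic formula.

Our second main result, Theorem~\ref{thm:local}, answers their second question for all linear games at once: weightedness can be decided in polynomial time from the shift-minimal winning coalitions. The classical algorithm of Peled and Simeone~\cite{PS} needs the list of all minimal winning coalitions, which may be exponentially longer. The usual linear program needs all shift-maximal losing coalitions, and this list may also be exponentially longer~\cite{KKZ,PR}. We show that a short list, chosen greedily, is enough.

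Theorem~\ref{thm:main}, Corollary~\ref{cor:laws} and Theorem~\ref{thm:count} rely on Xie's formula. Theorems~\ref{thm:normal} and~\ref{thm:local} do not.

Section~\ref{sec:background} collects definitions and the results that we quote. In Section~\ref{sec:distribution} we find the distribution of the polytopes, and in Section~\ref{sec:poset} we apply it to the posets. Section~\ref{sec:local}, which uses no probability, contains the algorithm. Open problems appear in Section~\ref{sec:future}.

\section{Background}\label{sec:background}

\subsection{Games, posets and polytopes}
We follow the notation of~\cite{MP}. The players $1,\dots,n$ are numbered by increasing strength. For a coalition $A\subseteq[n]$, put $s_i(A)=|A\cap\{i,\dots,n\}|$. The \emph{coalitions poset} $M(n)$ has $A\le B$ when $s_i(A)\le s_i(B)$ for all $i$. It is a lattice, in which meets and joins are given by the minima and maxima of the $s_i$.

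Call $i$ a \emph{descent} of $A$ if $i\in A$ and $i-1\notin A$, and write $\Des(A)$ for the set of descents. The coalitions covered by $A$ are obtained by replacing one descent $i$ with $i-1$, or by deleting it if $i=1$. There are at most $\lceil n/2\rceil$ of them.

A \emph{linear game} $v$ is a filter $W_v$ of $M(n)$ that contains $[n]$ but not $\emptyset$. Its members are the winning coalitions. The minimal elements of $W_v$ in $M(n)$ are the \emph{shift-minimal winning coalitions}, or \emph{generators}, and $m(v)$ denotes their number. The maximal elements outside $W_v$ are the \emph{shift-maximal losing coalitions}.

The linear games form a poset $J_n$ under reverse inclusion. Thus $u$ covers $v$ when $W_u$ is $W_v$ with one generator removed. The \emph{rank} of a game is its number of losing coalitions. We call two games \emph{neighbors} if one covers the other.

The \emph{configuration region} $\C_n$ consists of the points $(q:\ww)$ with $0<q\le1$, $0\le w_1\le\dots\le w_n$ and $\sum w_i=1$. Write $w_A=\sum_{i\in A}w_i$. The point \emph{realizes} $v$ if $W_v=\{A:w_A\ge q\}$. The set of realizations of $v$ is $P_v$, and $\w_n$ is the set of $v\in J_n$ for which $P_v$ is nonempty. Each such $P_v$ is convex and has full dimension in $\C_n$~\cite[Section 4.1]{MP}.

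The \emph{dual} $v^*$, in which $A$ wins exactly when $A^c$ loses in $v$, defines an involution of $\w_n$. The generators of $v^*$ are the complements of the shift-maximal losing coalitions of $v$.

\subsection{Chambers and cells}
Put $N=n+1$, and write points of $\R^N$ as $z=(z_0,\dots,z_n)$. The sign vectors $x\in\{\pm1\}^N$ define $2^n$ hyperplanes $x^\perp$. There is one for each coalition $A$, with equation $S_A(z)=z_0$, where
\[
S_A(z)=\sum_{i\in A}z_i-\sum_{i\in[n]\setminus A}z_i .
\]
We call the open regions of this arrangement \emph{chambers}. Their number $T_n$ is the number of threshold functions of $n$ variables.

\begin{theorem}[Xie~\cite{Xie}]\label{thm:xie}
As $n\to\infty$, $T_n=(2+o(1))\binom{2^n-1}{n}$. Equivalently, $T_n\sim R_n$, where $R_n=2^{n^2+1}/n!$.
\end{theorem}

Now add the $n^2$ \emph{walls} $z_i=0$ and $z_i=\pm z_j$, for distinct $i,j\ge1$, and call the resulting regions \emph{cells}. Let $z^*$ be obtained from $z$ by replacing $z_1,\dots,z_n$ with their absolute values in increasing order. The map $z\mapsto z^*$ does not increase distances. When $t=|z_1|+\dots+|z_n|$ is positive, define
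\[
\Psi(z)=\Bigl(\frac12+\frac{z_0}{2t}\ :\ \frac{z_n^*}{t},\dots,\frac{z_1^*}{t}\Bigr).
\]

A cell in the cone $0<z_1<\dots<z_n$ determines the family $\{A:S_A(z)>z_0\}$. For two of these cells the family is empty or contains every coalition. The others are in bijection with $\w_n$, and we write $K_v$ for the cell of $v$. Every point of $P_v$ equals $\Psi(z)$ for a unit vector $z$ in the closure $\overline{K_v}$. Signed permutations of $z_1,\dots,z_n$ produce $2^nn!$ copies of each cell in the cone, so the total number of cells is $2^nn!\,(|\w_n|+2)$.

\subsection{Random sign matrices}
Throughout, $n$ is sufficiently large, and error terms are uniform in the vectors, sets and games involved. We write $|\cdot|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on the unit sphere $S^n\subset\R^N$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

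Let $M$ be a uniformly random $n\times N$ matrix of signs. When $M$ has rank $n$, let $\nu$ be one of the two unit vectors in its kernel, chosen by a fair coin.

\begin{theorem}[Rudelson--Vershynin, Nguyen--Vu]\label{thm:quoted}
There is an absolute constant $c\in(0,1)$ such that the following all hold with probability $1-O(n^{-10})$.
\begin{enumerate}[\rm(i)]
\item $M$ has rank $n$, and $|My|\ge n^{-11}|y|$ for all $y\perp\nu$.
\item $\|\nu\|_\infty\le(\log n)/\sqrt n$.
\item Every unit vector $z$ with $|Mz|\le1$ satisfies $D(z)\ge\min\{e^{cN},cN/|Mz|\}$, where
\[
D(z)=\inf\bigl\{\theta>0:\dist(\theta z,\Z^N)<c\min(\theta,\sqrt N)\bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (i) follows by applying \cite[Theorem 1.2]{RV08} to $n$ columns of $M$. Part (ii) follows from the bound on the largest coordinate in~\cite{NV}.

Part (iii) is the estimate behind \cite[Theorem 4.3]{RV09}, where $D$ is called the least common denominator. Lemmas 2.6 and 3.6 of that paper show that, outside an event of exponentially small probability, every unit $z$ with $|Mz|\le1$ is incompressible and has denominator of order at least $\sqrt N$. Their Lemma 4.8 treats each $D_0$ from that order up to $c_1\sqrt Ne^{c_1N}$. It states that, again with exponentially small probability of failure, $|Mz|\ge c_2N/D_0$ for all incompressible $z$ with denominator in $[D_0,2D_0)$. A union bound over dyadic $D_0$ gives (iii). Decreasing $c$ only increases $D(z)$, so a single constant suffices.

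We also need a classical inequality, used by Thomas~\cite{Tho} to compare intersection densities of hyperplane processes.

\begin{lemma}\label{lem:urysohn}
Let $Y_1,\dots,Y_n$ be independent copies of an integrable random vector in $\R^n$, and let $G_1,\dots,G_n$ be independent standard Gaussian vectors in $\R^n$. Then
\[
\E|\det(Y_1,\dots,Y_n)|\le\Bigl(\frac{\E|Y_1|}{\E|G_1|}\Bigr)^n\,\E|\det(G_1,\dots,G_n)|.
\]
\end{lemma}

\begin{proof}
The left side is $n!$ times the volume of the convex body with support function $u\mapsto\frac12\E|\ip{Y_1}{u}|$; see~\cite{Vit}. The mean width of this body is proportional to $\E|Y_1|$, and for a Gaussian vector the body is a ball. By Urysohn's inequality~\cite{Sch}, a ball has the largest volume among bodies of a given mean width.
\end{proof}

\section{The distribution of the polytopes}\label{sec:distribution}

We now state the first main result. Its proof uses Theorem~\ref{thm:xie}.

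\begin{theorem}\label{thm:main}
There is an absolute constant $b>0$ with the following property. A uniformly random $v\in\w_n$ and a standard Gaussian vector $g\in\R^{n+1}$ can be coupled so that, with probability tending to one as $n\to\infty$, every point of $P_v$ lies within distance $e^{-bn}$ of $\Psi(g)$.
\end{theorem}

We first isolate a class of vectors whose signed sums are evenly spread. We then show that $\nu$ is very close to an almost uniformly distributed member of this class. Lastly, we match polytopes with kernels of sign matrices.

\subsection{Smooth vectors}
With $c$ as in Theorem~\ref{thm:quoted}, fix
\[
\eps=e^{-c^2n/20},\qquad \delta=\sqrt\eps,\qquad \varphi_\eps(s)=\eps^{-1}\varphi(s/\eps).
\]

\begin{definition}
A unit vector $z\in\R^N$ is \emph{smooth} if $\|z\|_\infty\le2(\log n)/\sqrt n$ and $D(z)\ge c\sqrt N/(2\eps)$.
\end{definition}

If $z$ is smooth, then so is $z^*$. For a set $I$ of coordinates and a uniformly random sign vector $x$, put
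\[
\Sigma_I=\sum_{i\notin I}x_iz_i,\qquad p_I(s)=\E\,\varphi_\eps(s-\Sigma_I).
\]
The even function $p_I$ is the density of $\Sigma_I$ plus an independent Gaussian of variance $\eps^2$.

\begin{lemma}\label{lem:local}
Let $z$ be smooth and let $|I|\le\log^2n$.
\begin{enumerate}[\rm(a)]
\item For $k=0,1,2$, we have $p_I^{(k)}=\varphi^{(k)}+o(1)$ uniformly on $\R$.
\item $\sqrt{2\pi}\,p_\emptyset(0)=1-\frac14\sum_iz_i^4+O(n^{-3/2})$.
\item For every interval $J\subseteq[-n^{-1/4},n^{-1/4}]$,
\[
\Prob(\Sigma_I\in J)=(\varphi(0)+o(1))\,|J|+O(n\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Fourier transform of $p_I$ is $\psi(t)=e^{-\eps^2t^2/2}\prod_{i\notin I}\cos(tz_i)$.

Suppose that $\theta=|t|/\pi$ is less than $D(z)$. The coordinates in $I$ contribute at most $\sum_{i\in I}\min(\theta^2z_i^2,1)=o(\min(\theta^2,N))$ to $\dist(\theta z,\Z^N)^2$. The other coordinates therefore contribute at least $\frac12c^2\min(\theta^2,N)$. Since $|\cos\pi y|\le\exp(-\frac12\pi^2\dist(y,\Z)^2)$, the product of cosines has absolute value at most $\exp(-\frac14c^2\min(t^2,N))$.

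If instead $\theta\ge D(z)$, then $\eps^2t^2\ge c^2N$. Hence for all $t$,
\[
|\psi(t)|\le e^{-c^2t^2/4}+e^{-c^2N/4}e^{-\eps^2t^2/4}.
\]
Since $e^{-c^2N/4}\eps^{-3}$ is exponentially small, we obtain
\[
\int_{|t|>\log n}(1+t^2)|\psi(t)|\,dt=O(n^{-10}).
\]

For $|t|\le\log n$, use $\log\cos y=-y^2/2-y^4/12+O(y^6)$ and the bound on $\|z\|_\infty$. This gives $\psi(t)=(1+o(1))e^{-t^2/2}$. When $I=\emptyset$, it gives more precisely
\[
\psi(t)=e^{-t^2/2}\Bigl(1-\frac{t^4}{12}\sum_iz_i^4+O(n^{-3/2})\Bigr).
\]
Fourier inversion now proves (a) and (b).

The added Gaussian exceeds $n\eps$ in absolute value with probability at most $2e^{-n^2/2}$. Integrating $p_I$ over $J$, enlarged or shrunk by $n\eps$ at each end, proves (c).
\end{proof}

The next lemma says that a very short motion away from a smooth vector, in any direction, crosses several hyperplanes.

\begin{lemma}\label{lem:rigid}
Let $z$ be smooth, and let $z'$ be a unit vector with $|z'-z|\ge n^2\delta$. Then at least three sign vectors $x$ satisfy $\ip xz\ge\delta/2$ and $\ip{x}{z'}<0$.
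\end{lemma}

\begin{proof}
Write $z'=z\cos\theta+u\sin\theta$, where $u\perp z$ is a unit vector and $n^2\delta\le\theta\le\pi$. Give each sign vector the weight $\omega(x)=\varphi_\eps(\delta-\ip xz)$. By Lemma~\ref{lem:local}(a), we have $\E\omega=\varphi(0)+o(1)$ and, for $i\ne j$,
\begin{align*}
\E[x_i\omega]&=\tfrac12\bigl(p_{\{i\}}(z_i-\delta)-p_{\{i\}}(z_i+\delta)\bigr)=O(\delta),\\
\E[x_ix_j\omega]&=\frac14\int_{-z_i}^{z_i}\int_{-z_j}^{z_j}p_{\{i,j\}}''(\delta-s-t)\,ds\,dt
=(\varphi''(0)+o(1))\,z_iz_j .
\end{align*}
Now $\sum_{i\ne j}u_iu_jz_iz_j=-\sum_iu_i^2z_i^2=o(1)$, while $\sum_{i,j}|u_iu_jz_iz_j|\le1$. Thus $Y=\ip xu$ satisfies
\[
\E[Y\omega]=O(\delta\sqrt N),\qquad \E[Y^2\omega]=\varphi(0)+o(1)>\tfrac13 .
\]
Since $|Y|\le\sqrt N$, we get $\E[|Y|\omega]\ge1/(3\sqrt N)$, and therefore
\[
\E[\max(-Y,0)\,\omega]\ge\frac1{7\sqrt N}.
\]

The sign vectors with $Y>-1/n$ contribute $O(1/n)$ to this expectation. Those with $|\ip xz-\delta|>\delta/2$ contribute at most $\sqrt N\eps^{-1}e^{-1/(8\eps)}$. Any single sign vector contributes at most $\sqrt N\,2^{-N}/\eps$, which is exponentially small. So at least three sign vectors satisfy both $\delta/2\le\ip xz\le3\delta/2$ and $Y\le-1/n$.

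For each of them, $\ip x{z'}=\ip xz\cos\theta+Y\sin\theta$ is negative. This is clear when $\theta>\pi/2$, and otherwise it follows from $\sin\theta\ge2n^2\delta/\pi$.
\end{proof}

\subsection{The normal to a random hyperplane}

\begin{theorem}\label{thm:normal}
On an extension of the probability space of $(M,\nu)$, there are a random unit vector $Z$ and an event $\mathcal E$ of probability $1-O(n^{-10})$ with the following properties. On $\mathcal E$, the vector $Z$ is smooth and $|Z-\nu|\le n^{12}\eps$. The measure $U\mapsto\Prob(\mathcal E\cap\{Z\in U\})$ has a density $f$ with respect to $\sigma$, and
\begin{equation}\label{eq:density}
f(z)\le(1+o(1))\exp\Bigl(\frac34-\frac n4\sum_iz_i^4\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:tv}
f\le3\qquad\text{and}\qquad\int|f-1|\,d\sigma=o(1).
\end{equation}
\end{theorem}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^n$, independent of $(M,\nu)$. When $M$ has rank $n$, let $y\perp\nu$ solve $My=\eps G$. If $|y|<1$, put
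\[
Z=y+\sqrt{1-|y|^2}\,\nu .
\]
In all other cases choose $Z$ arbitrarily.

Let $\mathcal E$ be the event that the conclusions of Theorem~\ref{thm:quoted} hold and $|G|\le2\sqrt N$. On $\mathcal E$, part (i) gives $|Z-\nu|\le2|y|\le n^{12}\eps$. We also have $|MZ|\le2\eps\sqrt N$, so parts (ii) and (iii) show that $Z$ is smooth. It therefore suffices to bound the density at a smooth vector $z$.

Let $X_1,\dots,X_n$ be the rows of $M$, and let $\pi_z$ be the orthogonal projection onto $z^\perp$. The map $z\mapsto Mz$ is injective on the open hemisphere centered at $\nu$. Its Jacobian is $|\det(\pi_zX_1,\dots,\pi_zX_n)|$, computed in $z^\perp$. Change variables, and then average over the sign of $\nu$ and over $M$. Writing $|S^n|$ for the area of the sphere, we find
\[
f(z)\le\frac{|S^n|}{2}\,\E\Bigl[\,|\det(\pi_zX_1,\dots,\pi_zX_n)|\prod_{i=1}^n\varphi_\eps(\ip{X_i}z)\Bigr].
\]

Apply Lemma~\ref{lem:urysohn} to $Y_i=\varphi_\eps(\ip{X_i}z)\,\pi_zX_i$. These vectors satisfy $\E|Y_1|\le\sqrt N\,p_\emptyset(0)$. The Gaussian quantities are
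\[
\E|\det(G_1,\dots,G_n)|=\frac{2^{n/2}\,\Gamma(N/2)}{\sqrt\pi}=\frac{2(2\pi)^{n/2}}{|S^n|}
\]
and $\E|G_1|=\sqrt n\,\bigl(1-\frac1{4n}+O(n^{-2})\bigr)$. Hence
\[
f(z)\le\Bigl(\frac{\sqrt N}{\E|G_1|}\Bigr)^n\bigl(\sqrt{2\pi}\,p_\emptyset(0)\bigr)^n .
\]
The first factor is $e^{3/4+O(1/n)}$. By Lemma~\ref{lem:local}(b), the second is at most $\exp(-\frac n4\sum z_i^4+O(n^{-1/2}))$. This proves \eqref{eq:density}.

Since $e^{3/4}<3$, we have $f\le3$. The measure $\sigma$ is the law of $g/|g|$ for a standard Gaussian vector $g$, so under $\sigma$ the quantity $n\sum z_i^4$ tends to $3$ in probability. The right side of \eqref{eq:density} is therefore bounded and tends to $1$ in probability. It follows that $\int\max(f-1,0)\,d\sigma=o(1)$. As $\int f\,d\sigma=1-o(1)$, we obtain \eqref{eq:tv}.
\end{proof}

\subsection{From normals to polytopes}
An \emph{oriented basis} is a set of $n$ hyperplanes $x^\perp$ with linearly independent normals, together with one of the two unit vectors in their intersection. We call that vector its \emph{vertex}. When $M$ has rank $n$, the pair $(M,\nu)$ determines an oriented basis. Each oriented basis comes from $2^nn!$ matrices, and so occurs with probability exactly $1/R_n$. In particular, there are at most $R_n$ oriented bases.

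The following lemma is a version of the standard count of regions by their lowest vertices.

\begin{lemma}\label{lem:match}
All but $O(n^32^{-n}R_n)$ cells can be assigned distinct oriented bases so that the assigned vertex lies in the closure of the cell.
\end{lemma}

\begin{proof}
By Schl\"afli's bound (see~\cite{Cov}), a hyperplane through the origin meets at most
\[
2\sum_{i<n}\binom{2^n+n^2-1}{i}=O(n2^{-n}R_n)
\]
regions of any central arrangement of at most $2^n+n^2$ hyperplanes in $\R^N$. Inserting the walls one at a time, we see that all but $O(n^32^{-n}R_n)$ cells are entire chambers.

Choose a linear functional $\ell$ that vanishes at no vertex, and discard the chambers that meet $\{\ell=0\}$. Each remaining chamber cuts a bounded region from exactly one of the affine spaces $\{\ell=1\}$ and $\{\ell=-1\}$.

Within each of these spaces, translate the hyperplanes slightly so that no $n+1$ have a common point. For small enough translations, every bounded region persists, and every point determined by $n$ independent hyperplanes stays on the same side of each hyperplane that did not originally contain it. Choose a generic height function, and assign to each bounded region the $n$ hyperplanes through its lowest corner. A corner is lowest for only one of the $2^n$ regions around it, so the assignment is injective. When the translations are undone, the corner moves to a point in the closure of the original region. Rescale this point to obtain the vertex.
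\end{proof}

There are at least $T_n$ cells, and by Lemma~\ref{lem:match} there are at most $(1+o(1))R_n$. Theorem~\ref{thm:xie} therefore gives
\begin{equation}\label{eq:size}
2^nn!\,|\w_n|\sim R_n,\qquad\text{that is,}\qquad|\w_n|\sim\frac{2^{n^2-n+1}}{(n!)^2}.
\end{equation}
This is our only use of that theorem.

\begin{definition}
An \emph{anchor} for $v\in\w_n$ is a smooth vector $z$ with $z=z^*$ that lies within distance $n^{12}\eps$ of $\overline{K_v}$.
\end{definition}

\begin{lemma}\label{lem:anchor}
Let $z$ be an anchor for $v$. If $v'\in\w_n$ differs from $v$ on at most two coalitions, then every unit vector of $\overline{K_{v'}}$ lies within $n^2\delta$ of $z$. In particular, this holds for $v'=v$.
\end{lemma}

\begin{proof}
Suppose that some unit vector $z'\in K_{v'}$ is farther away, and take the three sign vectors $x$ given by Lemma~\ref{lem:rigid}. No two are opposite, so they define three different hyperplanes. Since $\delta/2>\sqrt N\,n^{12}\eps$, each $\ip x\cdot$ is positive somewhere on $\overline{K_v}$, and hence on all of $K_v$. Each is negative on $K_{v'}$. The games thus differ on at least three coalitions, a contradiction.
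\end{proof}

\begin{lemma}\label{lem:couple}
A uniformly random $v\in\w_n$ can be coupled with a random unit vector $Z$ and an event $\mathcal G$ of probability $1-O(n^{-10})$ so that $Z^*$ is an anchor for $v$ on $\mathcal G$, and the density of the measure $U\mapsto\Prob(\mathcal G\cap\{Z\in U\})$ satisfies \eqref{eq:tv}.
\end{lemma}

\begin{proof}
Choose $v$, and then choose uniformly one of the $2^nn!$ copies of $K_v$. With probability $1-O(n^32^{-n})$, Lemma~\ref{lem:match} assigns an oriented basis to this cell. In that case, choose $(M,\nu)$ uniformly among the pairs that determine this basis, and construct $Z$ as in Theorem~\ref{thm:normal}. Let $\mathcal G$ be the event that a basis is assigned and $\mathcal E$ occurs.

The assignment is injective. By \eqref{eq:size}, each pair $(M,\nu)$ is therefore at most $1+o(1)$ times as likely here as it is for a uniformly random matrix. Hence $\Prob(\mathcal G)=1-O(n^{-10})$ and \eqref{eq:density} still holds, which gives \eqref{eq:tv} as before. On $\mathcal G$, we have $\nu^*\in\overline{K_v}$ and $|Z^*-\nu^*|\le n^{12}\eps$.
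\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the coupling of Lemma~\ref{lem:couple}. By \eqref{eq:tv}, we can extend it by a standard Gaussian vector $g$ such that, with probability $1-o(1)$, the event $\mathcal G$ occurs and $g/|g|=Z$. In that case $\Psi(g)=\Psi(Z^*)$. By Lemma~\ref{lem:anchor}, every point of $P_v$ is $\Psi(z')$ for a unit vector $z'$ within $n^2\delta$ of $Z^*$. On unit vectors with $|z_0|\le1/2$, the map $\Psi$ has Lipschitz constant $O(\sqrt n)$. Any $b<c^2/40$ therefore works.
\end{proof}

\section{Consequences for the posets}\label{sec:poset}

Everything in this section builds on Lemma~\ref{lem:couple}, and hence on Theorem~\ref{thm:xie}. We often use the following consequence of Lemma~\ref{lem:anchor}. If $z$ is an anchor for $v$, then replacing a unit vector of $K_v$ by $z$ changes each coordinate and each sum $S_A$ by at most $n^3\delta$.

\subsection{Weights, rank and power}
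A \emph{swing} for player $i$ is a losing coalition that wins when $i$ joins it. The normalized \emph{Banzhaf index} $\beta_i$ is the number of swings for $i$ divided by the total number of swings. Penrose's approximation $\beta_i\approx w_i$ is known to hold for some sequences of games and to fail for others~\cite{CCM,LM}. Part (c) below shows that it holds in almost every game, even for the weakest player.

\begin{corollary}\label{cor:laws}
Let $v$ be uniformly random in $\w_n$, and let $(q:\ww)$ be any point of $P_v$. The following hold as $n\to\infty$.
\begin{enumerate}[\rm(a)]
\item For fixed $\alpha\in(0,1)$, we have $n\,w_{\lceil\alpha n\rceil}\to\sqrt{\pi/2}\;\Phi^{-1}\bigl(\frac{1+\alpha}2\bigr)$ in probability. Moreover, $n(q-\frac12)$ converges in law to a centered Gaussian of variance $\pi/8$.
\item $\sqrt{2\pi n}\,\bigl(2^{-n}\rank(v)-\frac12\bigr)$ converges in law to a standard Gaussian.
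\item $\max_{1\le i\le n}|\beta_i/w_i-1|\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds for $\Psi(g)$ by the law of large numbers, since $\E|g_1|=\sqrt{2/\pi}$. Theorem~\ref{thm:main} transfers it to $P_v$.

Let $z=Z^*$ be the anchor from Lemma~\ref{lem:couple}. For a uniformly random coalition $A$, the sum $S_A(z)$ is symmetric about $0$. Lemma~\ref{lem:local}(c) with $I=\{0\}$ gives
\[
2^{-n}\rank(v)=\tfrac12+(\varphi(0)+o(1))\,z_0+O(n^3\delta).
\]
By \eqref{eq:tv}, $\sqrt n\,z_0$ is asymptotically standard Gaussian. This proves (b).

The swings for $i$ are described, up to errors $O(n^3\delta)$ in the endpoints, by $z_0-z_i<\Sigma_{\{0,i\}}<z_0+z_i$. Their number is therefore
\[
2^{n}\bigl((\varphi(0)+o(1))z_i+O(n^3\delta)\bigr),
\]
uniformly in $i$. By \eqref{eq:tv}, $z_1\ge n^{-2}$ with probability $1-o(1)$. When this holds, both $\beta_i$ and $w_i$ equal $(1+o(1))z_i/(z_1+\dots+z_n)$ for all $i$, which proves (c).
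\end{proof}

\begin{remark}
A point chosen from $\C_n$ according to volume has a uniform quota, and its weights are normalized exponential variables. Corollary~\ref{cor:laws}(a) shows that such a point resembles a typical game neither in its quota nor in its weights. \hfill$\Diamond$
\end{remark}

\subsection{Counting the neighbors of weighted games}

\begin{theorem}\label{thm:count}
The average number of generators of a game in $\w_n$ is $(4\sqrt2+o(1))\,2^nn^{-5/2}$. The number of games in $J_n$ that cover or are covered by a weighted game is
\[
(8\sqrt2+o(1))\,\frac{2^n}{n^{5/2}}\,|\w_n|=(16\sqrt2+o(1))\,\frac{2^{n^2}}{n^{5/2}\,(n!)^2}.
\]
All but a proportion $o(1)$ of these games are unweighted and have exactly one weighted neighbor.
\end{theorem}

The proof requires some notation and two lemmas. The \emph{gaps} of $z\in\R^N$ are $d_1=z_1^*$ and $d_i=z_i^*-z_{i-1}^*$ for $2\le i\le n$. Put
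\[
\mu_z(A)=\min_{i\in\Des(A)}d_i,\qquad \bar\mu(z)=2^{-n}\sum_{A\subseteq[n]}\mu_z(A),
\]
with $\mu_z(\emptyset)=0$. Thus $\mu_z(A)$ is the least weight that $A$ can lose by moving down one step in $M(n)$.

\begin{lemma}\label{lem:generators}
If $z$ is an anchor for $v$, then
\[
2^{-n}m(v)=\bigl(\sqrt{2/\pi}+o(1)\bigr)\,\bar\mu(z)+O(n^{-10}).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $z'\in K_v$. A coalition $A$ is a generator exactly when
\[
z_0'<S_A(z')<z_0'+2\mu_{z'}(A).
\]
Replacing $z'$ by $z$ changes each term by $O(n^3\delta)$.

Choose $A$ uniformly. Let $H$ index the $k=\lceil100\log n\rceil$ smallest gaps of $z$, and let $I=\{0\}\cup H\cup(H-1)$. Condition on $A\cap I$, which determines $H\cap\Des(A)$. At least half of the indices in $H$ have the same parity. These are descents independently, each with probability at least $1/4$. So $H\cap\Des(A)$ is empty with probability at most $(3/4)^{k/2}=O(n^{-10})$.

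Otherwise, the conditioning determines $\mu_z(A)$. Up to errors $O(n^3\delta)$, the coalition $A$ is then a generator exactly when $\Sigma_I$ lies in a specified interval of length $2\mu_z(A)$. This interval lies within $O(n^{-1/2}\log^2n)$ of the origin. By Lemma~\ref{lem:local}(c), the conditional probability is $(2\varphi(0)+o(1))\mu_z(A)+O(n^3\delta)$. Averaging completes the proof, since $\mu_z\le1$.
\end{proof}

\begin{lemma}\label{lem:gaps}
We have $\int\bar\mu\,d\sigma=(4\sqrt\pi+o(1))\,n^{-5/2}$ and $\int\bar\mu^2\,d\sigma=O(n^{-5})$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector, let $A$ be an independent uniform coalition, and put $\mu=\mu_g(A)$. The function $\bar\mu$ is homogeneous of degree one, and $|g|$ is independent of $g/|g|$. Hence
\[
\int\bar\mu\,d\sigma=\frac{\E\mu}{\E|g|},\qquad\int\bar\mu^2\,d\sigma\le\frac{\E\mu^2}{N}.
\]
It suffices to show that $n^2\mu$ has bounded second moment and converges in law to an exponential variable of mean $4\sqrt\pi$.

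Let $F$ be the distribution function of $|g_1|$, and put $h=F'\circ F^{-1}$, with $h(1)=0$. This function is continuous and decreasing on $[0,1]$, and
\[
\int_0^1h=\int_0^\infty(F')^2=\frac1{\sqrt\pi}.
\]
We may write $g_i^*=F^{-1}(U_i)$, where $U_0=0$, $U_i=(E_1+\dots+E_i)/L$ and $L=E_1+\dots+E_{n+1}$, for independent exponential variables $E_i$ of mean one. By the mean value theorem,
\[
d_i=\frac{E_i}{L\,h(\xi_i)}\qquad\text{for some }\xi_i\in[U_{i-1},U_i].
\]

Fix $t,\eta>0$. With probability $1-o(1)$, we have $|Lh(\xi_i)/n-h(i/n)|\le\eta$ for all $i$. Up to an error $o(1)$, the probability that $n^2\mu>t$ therefore lies between the two quantities
\[
e^{\pm t\eta}\;\E\exp\Bigl(-\frac tn\sum_{i\in\Des(A)}h(i/n)\Bigr).
\]
Each $i\ge2$ is a descent with probability $1/4$, and these events are independent for nonconsecutive indices. Thus $\frac1n\sum_{i\in\Des(A)}h(i/n)$ tends to $1/(4\sqrt\pi)$ in probability. Letting $\eta\to0$ proves the convergence in law.

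For the second moment, let $H=\Des(A)\cap[1,n/2]$. Outside an event of exponentially small probability, we have $|H|\ge n/20$, $L\ge n/2$ and $U_{\lfloor n/2\rfloor}\le3/4$. When these hold, $\mu=O(n^{-1}\min_{i\in H}E_i)$. Given $A$, this minimum is exponential with mean $1/|H|$, so the contribution to $\E\mu^2$ is $O(n^{-4})$. The exceptional event contributes an exponentially small amount, by $\mu\le|g|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $f$ be the density in Lemma~\ref{lem:couple}. Since $m(v)\le2^n$, Lemma~\ref{lem:generators} gives
\[
2^{-n}\,\E\,m(v)=\bigl(\sqrt{2/\pi}+o(1)\bigr)\int\bar\mu f\,d\sigma+O(n^{-10}).
\]
By \eqref{eq:tv}, $\int(f-1)^2\,d\sigma=o(1)$. Lemma~\ref{lem:gaps} and the Cauchy--Schwarz inequality now show that the integral is $(4\sqrt\pi+o(1))n^{-5/2}$. This proves the first statement.

Consider the pairs $(v,u)$ in which $v\in\w_n$ and $u$ is a neighbor of $v$ in $J_n$. The game $u$ is obtained by changing the status of one coalition $A$, which is either a generator or a shift-maximal losing coalition of $v$. Every such change is allowed unless $A$ is $[n]$ or $\emptyset$. By duality, the number of pairs is
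\[
2\sum_{v\in\w_n}m(v)-2=(8\sqrt2+o(1))\,2^nn^{-5/2}\,|\w_n| .
\]

Call a pair \emph{exceptional} if $u$ is weighted or has a second weighted neighbor. In either case, some $v'\in\w_n$ differs from $v$ on $A$ and on at most one other coalition. Suppose that $v$ has an anchor $z$. The hyperplane of $A$ separates $K_v$ from $K_{v'}$, so Lemma~\ref{lem:anchor} gives $|S_A(z)-z_0|\le n^3\delta$. By Lemma~\ref{lem:local}(c), only $O(n^3\delta\,2^n)$ coalitions satisfy this inequality.

The proportion of weighted games without an anchor is $O(n^{-10})$. In total, there are $O(n^{-10}2^n|\w_n|)$ exceptional pairs, which is negligible. The other pairs have distinct games $u$, each unweighted and with exactly one weighted neighbor. Formula \eqref{eq:size} gives the second expression for their number.
\end{proof}

\section{Recognizing weighted games from their generators}\label{sec:local}

The number of linear games is doubly exponential in $n$, so very few of them have a weighted neighbor. We now give a test that applies to all of them. It inspects only a small part of $M(n)$ reached from the generators.

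\begin{definition}
Let $v\in J_n$. For each generator $A$ and each coalition $A^-$ covered by $A$, choose any one shift-maximal losing coalition $B\ge A^-$. The chosen coalitions form a \emph{test family} for $v$.
\end{definition}

A test family has at most $\lceil n/2\rceil\,m(v)$ members. For a general linear game, it may omit almost all of the shift-maximal losing coalitions. It nevertheless determines the polytope.

\begin{theorem}\label{thm:local}
Let $v\in J_n$ have set of generators $\mathcal A$, and let $\mathcal B$ be any test family for $v$. Then
\begin{equation}\label{eq:lp}
P_v=\{(q:\ww)\in\C_n:\ w_A\ge q>w_B\ \text{ for all }A\in\mathcal A,\ B\in\mathcal B\}.
\end{equation}
If this set is nonempty, then $\mathcal B$ contains every shift-maximal losing coalition. Given $\mathcal A$, one can decide whether $v$ is weighted, and find a realization if it is, in time polynomial in $n$ and $m(v)$.
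\end{theorem}

Searching near known extremal coalitions is an idea that Makino and Ibaraki~\cite{MI} studied for the inclusion order. Inequalities between the sizes of linearly separated extremal families appear in~\cite{BEGKM}. Elbassioni~\cite{Elb} showed how to test in quasi-polynomial time whether two such lists are complete, in any distributive lattice. In Theorem~\ref{thm:local}, a solution of the short linear program itself certifies completeness. We know of no earlier polynomial algorithm that starts from the generators.

\begin{proof}
Clearly $P_v$ lies in the right side of \eqref{eq:lp}. Conversely, let $(q:\ww)$ lie in the right side. With $w_0=0$, we have $w_X=\sum_i(w_i-w_{i-1})s_i(X)$. Weight is therefore monotone on $M(n)$, and it satisfies
\[
w_{X\vee Y}+w_{X\wedge Y}=w_X+w_Y .
\]
In particular, every winning coalition has weight at least $q$.

Let $X$ be a losing coalition. Choose a generator $A$ for which $w_{A\vee X}$ is least. Since $X$ loses, $A\wedge X<A$, and so $A$ covers some $A^-\ge A\wedge X$. Take $B\in\mathcal B$ with $B\ge A^-$. Then $B\wedge X\ge A\wedge X$ and $w_B<w_A$, whence
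\[
w_{B\vee X}=w_B+w_X-w_{B\wedge X}<w_A+w_X-w_{A\wedge X}=w_{A\vee X}.
\]
If $B\vee X$ were winning, it would lie above a generator $A'$. We would then have $w_{A'\vee X}\le w_{B\vee X}<w_{A\vee X}$, contrary to the choice of $A$. So $B\vee X$ loses. As $B$ is shift-maximal, $X\le B$, and hence $w_X<q$. This proves the first two statements.

For the algorithm, note that we can test whether a coalition wins by comparing it with each generator. Starting at $A^-$, move to a losing upper cover for as long as one exists. After at most $\binom{n+1}2$ steps we reach a suitable $B$. By \eqref{eq:lp} and scaling, $v$ is weighted exactly when the system
\[
0\le w_1\le\dots\le w_n,\qquad w_A\ge q\ \ (A\in\mathcal A),\qquad w_B\le q-1\ \ (B\in\mathcal B)
\]
has a solution. This linear program can be solved in polynomial time~\cite{Kha}.
\end{proof}

\begin{example}
Consider the nine-player game with the single generator $8741$, which is discussed in~\cite{MP}. This coalition covers $874$, $8731$ and $8641$. Climbing from these gives the test family $\{987,\ 98321,\ 9654321\}$. The first member forces $w_4+w_1>w_9$. The last then forces
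\[
w_8+w_7>w_9+w_6+w_5+w_3+w_2>2w_9,
\]
which is impossible. The game is unweighted. \hfill$\Diamond$
\end{example}

\begin{corollary}
From the generators of a weighted game $v$, one can list all neighbors of $v$ in $J_n$, and decide which are weighted, in time polynomial in $n$ and $m(v)$.
\end{corollary}

\begin{proof}
Removing a generator $A$ leaves the filter generated by the other generators and the upper covers of $A$. A game covered by $v$ is generated by $\mathcal A$ together with one shift-maximal losing coalition, and a test family lists all of these. Apply Theorem~\ref{thm:local} to each resulting game.
\end{proof}

By \cite[Section 4.3]{MP}, this also finds the top and bottom facets of $P_v$.

\section{Future directions}\label{sec:future}

Theorem~\ref{thm:main} locates a typical polytope to within $e^{-bn}$ for a small constant $b$. It does not assert that the Gaussian point belongs to the polytope. What is the finest scale at which the theorem remains true?

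Corollary~\ref{cor:laws}(b) describes the rank-generating function of $\w_n$ on windows of width about $2^n/\sqrt n$. Individual ranks are more delicate; the middle rank, for example, contains only self-dual games. We would like to know for which ranks the Gaussian density predicts the correct number of games.

Finally, it is natural to ask for the number of games of $J_n$ at distance $k$ from $\w_n$ in the Hasse diagram, especially when $k$ grows with $n$. An answer would describe the transition from the weighted games to the far larger class of all linear games.

\begin{thebibliography}{99}

\bibitem{Ant} M.~Anthony, \emph{Chamber geometry and specification numbers of Boolean threshold functions}, arXiv:2606.29477, 2026.

\bibitem{BEGKM} E.~Boros, K.~Elbassioni, V.~Gurvich, L.~Khachiyan and K.~Makino, \emph{An intersection inequality for discrete distributions and related generation problems}, Proc. ICALP 2003, Lecture Notes in Comput. Sci. 2719, 543--555.

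\bibitem{CCM} P.-L.~Chang, V.~C.~H.~Chua and M.~Machover, \emph{L.~S.~Penrose's limit theorem: tests by simulation}, Math. Social Sci. 51 (2006), 90--106.

\bibitem{Cov} T.~M.~Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. EC-14 (1965), 326--334.

\bibitem{Elb} K.~Elbassioni, \emph{On dualization over distributive lattices}, arXiv:2006.15337, 2020.

\bibitem{Irm} A.~A.~Irmatov, \emph{Singularity of $\{\pm1\}$-matrices and asymptotics of the number of threshold functions}, arXiv:2004.03400, 2020.

\bibitem{JT} A.~Jelnov and Y.~Tauman, \emph{Voting power and proportional representation of voters}, Internat. J. Game Theory 43 (2014), 747--766.

\bibitem{KKS} J.~Kahn, J.~Koml\'os and E.~Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995), 223--240.

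\bibitem{KKZ} B.~de~Keijzer, T.~B.~Klos and Y.~Zhang, \emph{Solving weighted voting game design problems optimally: representations, synthesis, and enumeration}, arXiv:1204.5213, 2012.

\bibitem{Kha} L.~G.~Khachiyan, \emph{A polynomial algorithm in linear programming}, Soviet Math. Dokl. 20 (1979), 191--194.

\bibitem{LM} I.~Lindner and M.~Machover, \emph{L.~S.~Penrose's limit theorem: proof of some special cases}, Math. Social Sci. 47 (2004), 37--49.

\bibitem{MI} K.~Makino and T.~Ibaraki, \emph{The maximum latency and identification of positive Boolean functions}, SIAM J. Comput. 26 (1997), 1363--1383.

\bibitem{MP} S.~Mason and J.~Parsley, \emph{A geometric and combinatorial view of weighted voting}, arXiv:1109.1082, 2011.

\bibitem{NV} H.~H.~Nguyen and V.~H.~Vu, \emph{Normal vector of a random hyperplane}, Int. Math. Res. Not. 2018, no.~6, 1754--1778.

\bibitem{PS} U.~N.~Peled and B.~Simeone, \emph{Polynomial-time algorithms for regular set-covering and threshold synthesis}, Discrete Appl. Math. 12 (1985), 57--69.

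\bibitem{PR} A.~Polym\'eris and F.~Riquelme, \emph{On the complexity of the decisive problem in simple, regular and weighted games}, arXiv:1303.7122, 2013.

\bibitem{RV08} M.~Rudelson and R.~Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. 218 (2008), 600--633.

\bibitem{RV09} M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. 62 (2009), 1707--1739.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Tho} C.~Thomas, \emph{Extremum properties of the intersection densities of stationary Poisson hyperplane processes}, Math. Operationsforsch. Statist. Ser. Statist. 15 (1984), 443--449.

\bibitem{Vit} R.~A.~Vitale, \emph{Expected absolute random determinants and zonoids}, Ann. Appl. Probab. 1 (1991), 293--300.

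\bibitem{Xie} X.~Xie, \emph{Boolean threshold functions, neuron capacity, and memory retrieval}, arXiv:2609.29756, 2026.

\bibitem{Zuev} Yu.~A.~Zuev, \emph{Asymptotics of the logarithm of the number of threshold functions of the algebra of logic}, Soviet Math. Dokl. 39 (1989), 512--513.

\end{thebibliography}

\end{document}
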